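# How Many User Classes Reconcile Used Paths with Positive Paths?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flow is a $\theta$-Used Nash Equilibrium ($\theta$-UNE) if every path assigned to a user is within a factor $\theta$ of the shortest path. It is a $\theta$-Positive Nash Equilibrium ($\theta$-PNE) if this holds for every path that can be pieced together from the edges of the user's commodity. Basu et al. showed that the two notions can differ by a factor linear in the size of the network. The second notion, however, depends on which users count as one commodity. We ask into how many classes a commodity must be divided, once and for all at its source, to close the gap.

We prove that, in any network, the edge flow of any $\theta$-UNE can be realized as a $(1+\epsilon)\theta$-PNE for all but an $\epsilon$ fraction of each demand, with a number of classes that depends only on $\epsilon$. Neither relaxation can be dropped. Our bound is exponential in a power of $1/\epsilon$, and we show that no polynomial in $1/\epsilon$ suffices. For envy free flows the analogous statement fails in general, but holds for acyclic flows whose positive paths are within a bounded factor of the shortest path.

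We then study social cost when no user may be left out. With affine latencies, a single class loses at most a factor $32/27$ against the best $\theta$-UNE. With one commodity and polynomial latencies of bounded degree, boundedly many classes match any socially optimal $\theta$-UNE within $1+\epsilon$ in both cost and fairness.

## 1 Introduction

### 1.1 Two ways of being fair: Paths vs Edges

A planner who steers traffic away from equilibrium owes the users a guarantee on their detours. Basu, Yang, Lianeas, Nikolova and Chen [1] pointed out that such a guarantee can mean two things. In a $\theta$-UNE it covers the *used* paths, which the planner actually assigns. In a $\theta$-PNE it covers all *positive* paths, whose edges each carry some flow of the commodity.

The second guarantee is easier to administer. The planner announces a set of permitted roads, and a user is protected whichever permitted turns she takes. For acyclic flows it can be checked by computing longest and shortest paths. The first guarantee allows more flows, but it depends on each user following her own itinerary. The difference is large: on $n$ nodes, a $\theta$-UNE may have positive paths $\Omega(n\theta)$ times as long as the shortest path [1, Lemma 2].

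### 1.2 Commodities and Classes

Positive paths are defined commodity by commodity, and two commodities may have the same source and sink. The planner can therefore divide the users of a commodity into *classes*, each with its own permitted roads. A user receives her class before leaving and keeps it for the whole trip.

One class gives the $\theta$-PNE, and one class per used path gives the $\theta$-UNE. This leads to our question.

> How many classes are needed to turn a $\theta$-UNE into a positive equilibrium of nearly the same fairness? Must their number grow with the network?

One might expect that it must. Whenever two routes of a class meet, they create new positive paths, and small differences in latency can accumulate over arbitrarily many meetings.

### 1.3 Related Work

Correa et al. [2] observed that the fairness of an edge flow depends on its path decomposition. Building on their work, Basu et al. [1, Lemma 7] showed that the edge flow of a $\theta$-UNE has a $\theta$-UNE decomposition with at most $|E|$ paths per commodity. Thus $|E|$ classes suffice. Jalota et al. [3] measure unfairness on positive paths because this does not depend on the decomposition, and Su et al. [4] study an average measure. We know of no work that interpolates between used and positive paths.

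Once latencies are fixed, a $\theta$-UNE is a length-bounded flow. Such flows, and the related flows over time, are commonly represented in expanded networks. The number of copies of each vertex then grows with the length bound or with the network, as in Fleischer and Skutella [5]. Closest to our main theorem, Haeupler et al. [6] write a near-maximum flow with positive integer lengths and length bound $h$ as a scaled sum of $\tilde O(h/\epsilon^4)$ integral flows. Our pieces are fractional, but their number depends on neither the network nor the length bound. The dual prices in Section 4.2 are a smoothed form of the moving cuts used in [6].

On the side of social cost, Christodoulou et al. [7] compare the best $\theta$-UNE with the social optimum. Cheng and Jiang [8] compare it with the Nash equilibrium. Both give tight bounds for polynomial latencies. We compare it with positive equilibria of the same instance.

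### 1.4 Contribution

Our main result (Theorem 1 in Section 4) is that $\exp(O(\epsilon^{-7}\log(1/\epsilon)))$ classes suffice, provided that $\theta$ may grow by a factor $1+\epsilon$ and an $\epsilon$ fraction of each demand is exempt from the guarantee. The edge flow, and hence the social cost, is unchanged. The bound is independent of the network, the latencies and $\theta$. A version for envy free flows holds when the flow is an acyclic $\Lambda$-PNE, with a bound that also depends on $\Lambda$.

Section 5 gives the limits of this result. Without either relaxation no bounded number of classes suffices, and the same is true for general envy free flows (Proposition 1). Moreover, $\exp(\Omega(\log^2(1/\epsilon)/\log\log(1/\epsilon)))$ classes can be necessary, even for a social optimum of a series-parallel network with affine latencies (Theorem 2). We do not close the gap between the two bounds.

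In Section 6 nobody is exempt, and the edge flow may change instead. For affine latencies, one class loses at most a factor $32/27$ against the best $\theta$-UNE. The worst-case loss is $1+\sqrt{\theta-1}+O(\theta-1)$ as $\theta\to1$ (Theorem 3). For one commodity and latencies of bounded growth, boundedly many classes match any $\theta$-UNE that is an acyclic $\Lambda$-PNE within $1+\epsilon$ in cost and fairness (Theorem 4).

## 2 Preliminaries

**Network.** We use the model of [1]. An instance is a directed graph, possibly with parallel edges, in which commodity $k$ sends demand $d_k$ from $s_k$ to $t_k$. Each latency function $\ell_e$ is nonnegative, nondecreasing and differentiable, and $u\ell_e(u)$ is convex. We call the latencies *$\gamma$-bounded* if $\ell_e(u)+u\ell_e'(u)\le\gamma\ell_e(u)$ for all $e$ and $u$. Polynomials of degree $d$ with nonnegative coefficients are $(d+1)$-bounded.

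**Flows.** An $s$–$t$ *flow* is a nonnegative edge vector $y$ that is conserved outside $\{s,t\}$ and vanishes on edges entering $s$ or leaving $t$. Its value is $|y|$. It decomposes into cycles and simple paths of total value $|y|$. An $s$–$t$ path or walk is *positive* for $y$ if $y_e>0$ on all its edges. For edge weights $c$, we write $c(Q)$ for the weight of a walk $Q$ and $c\cdot y=\sum_e c_ey_e$.

A *path flow* assigns amounts to simple paths, and those with a nonzero amount are *used*. A path flow meeting all demands induces a feasible edge flow $x=\sum_kx^k$, with social cost $SC(x)=\sum_ex_e\ell_e(x_e)$. We call $x$ *acyclic* if every $x^k$ has acyclic support. Let $L_k$ be the latency of a shortest $s_k$–$t_k$ path under $x$.

**Equilibria.** A path flow is a *$\theta$-UNE* if each used path of commodity $k$ has latency at most $\theta L_k$. It is *$\theta$-Envy Free* ($\theta$-EF) if any two used paths of a commodity have latencies within a factor $\theta$. An edge flow is a *$\theta$-PNE* if each path positive for $x^k$ has latency at most $\theta L_k$. We use three facts from [1, Lemmas 2, 3 and 6].

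- **(F1)** The edge flow of a $1$-UNE is a $1$-PNE.
- **(F2)** The edge flow $x$ of a $\theta$-UNE satisfies $SC(x)\le\theta\sum_ez_e\ell_e(x_e)$ for every feasible $z$.
- **(F3)** With $\gamma$-bounded latencies, a social optimum is a $\gamma$-PNE. It may be taken to be acyclic.

## 3 Solution Concepts

Here we define equilibria with classes and illustrate them on an example.

**Definition 1 (Split).** A *$(C,\eta)$-split* of an edge flow $x$ writes each $x^k$ as a sum of $s_k$–$t_k$ flows
$$x^k=x^{k,0}+x^{k,1}+\dots+x^{k,C},\qquad |x^{k,0}|\le\eta d_k .$$
The flows $x^{k,1},\dots,x^{k,C}$ are the *classes* and $x^{k,0}$ is the *residue*.

**Definition 2 (Fair splits).** A split is a *$\theta$-PNE* if every path that is positive for some class of commodity $k$ has latency at most $\theta L_k$. It is *$\theta$-EF* if any two such paths, from the same or different classes of a commodity, have latencies within a factor $\theta$.

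*Remark.* When $x$ is acyclic, every part of a split is induced by a path flow. A $(C,0)$-split is then a $\theta$-PNE exactly when it is an ordinary $\theta$-PNE of the instance whose commodities are the classes. When $x$ has cycles, we can move any cycles of the classes into the residue, which then need not be a sum of simple paths.

*Example.* Following [1, 2], place an even number $n$ of stages in series. Each stage has two parallel edges, with latency functions $1$ and $u$. For unit demand, the social optimum puts $1/2$ on every edge. Its positive paths have latencies from $n/2$ to $n$, so it is a $2$-PNE and no better.

Call a path balanced if it takes $n/2$ constant edges. Spreading the users evenly over all balanced paths gives a $3/2$-UNE. Grouping these paths into a few classes fails. A group whose positive paths have latency at most $7n/8$ touches at most $3n/4$ constant edges, so it contains at most $2^{3n/4}$ of the $\binom n{n/2}$ paths. Yet two complementary balanced paths induce the same edge flow with only two classes. In general, therefore, we must reroute the users as well as group them.

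## 4 From Used Paths to Positive Paths

In this section we prove the main result.

**Theorem 1.** For $0<\epsilon<1/2$ there is a number $C(\epsilon)=\exp(O(\epsilon^{-7}\log(1/\epsilon)))$ such that the following hold in every instance and for every $\theta\ge1$.

1. The edge flow of a $\theta$-UNE has a $(C(\epsilon),\epsilon)$-split that is a $(1+\epsilon)\theta$-PNE.
2. If the edge flow of a $\theta$-EF flow is an acyclic $\Lambda$-PNE, then it has a $(C(\epsilon/\Lambda),\epsilon)$-split that is $(1+\epsilon)\theta$-EF.

Since the edge flow never changes, we treat one commodity at a time and delete the edges it does not use. We call the number $\ell_e=\ell_e(x_e)$ the *length* of $e$. Throughout the section, $q$ is a sufficiently large integer, $\mu=q^{-9}$, and $O(\cdot)$ hides absolute constants.

We first show that any flow can be cut into slices whose positive paths have nearly equal lengths. Slicing a whole flow would make some users much faster and others much slower. We therefore slice one short stage of the trip at a time, so that a user's gains and losses nearly form a martingale. For this, the stages must occupy nearly disjoint parts of the network. They will be defined by a *clock* obtained from linear programming duality.

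### 4.1 Slicing a Flow

The first part of the next lemma is the optimality condition for the static problem that Ford and Fulkerson [9] use to construct maximal dynamic flows.

**Lemma 1.** Let $y$ be a flow, let $c\ge0$ be edge weights, and let $\Theta$ be a number. Then $y$ is a sum of flows $y'+y''$ such that $c(Q)\le\Theta$ for every walk $Q$ positive for $y'$, and $c(Q)\ge\Theta$ for every walk $Q$ positive for $y''$.

If, in addition, $c\cdot y\le\beta|y|$ and all walks positive for $y$ have weight at least $\alpha$, where $\alpha<\Theta$, then
$$|y''|\le\frac{\beta-\alpha}{\Theta-\alpha}\,|y|.$$

*Proof.* Let $y'$ maximize $\Theta|y'|-c\cdot y'$ over flows $y'\le y$, and put $y''=y-y'$. If a walk positive for $y'$ had weight above $\Theta$, removing a little flow from it would improve the objective. If a walk positive for $y''$ had weight below $\Theta$, adding a little flow to it would do so. The last statement follows from $\beta|y|\ge c\cdot y\ge\alpha|y'|+\Theta|y''|$. ∎

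Apply the lemma with thresholds $\mu,2\mu,\dots,1$, each time to the remainder. This *slices $y$ by $c$*. Each slice has a *tag* $b\in\{0,\mu,\dots,1\}$. Its positive walks have weight at least $b$, and at most $b+\mu$ unless $b=1$. Subflows inherit these bounds, so we may slice again by other weights.

### 4.2 Existence of Clocks

**Definition 3 (Clock).** Let $g$ be a path flow whose used paths have lengths in $[a,a+\mu)$. A *clock* for $g$ consists of edge weights $w$ and a number $\kappa\in[1,q]$ such that:

- **(C1)** $w_e\ge\kappa\ell_e$ for every edge $e$;
- **(C2)** $w(P)\le q$ for every used path $P$;
- **(C3)** $q-w(Q)\le q^3z^2$ for every $s$–$t$ walk $Q$, where $z=a-\ell(Q)$;
- **(C4)** $q-w(Q)\le\left(1-\frac1{3q^2}\right)\kappa z$ for every such walk with $z\ge0$.

**Lemma 2.** Let $x$ be induced by a unit path flow whose used paths have length at most $1$. There is a path flow $g$ with edge flow at most $x$, value at least $1-1/q$, and used paths of length at most $1+1/q$, which has the following property. For every $a\ge0$, the restriction of $g$ to paths with lengths in $[a,a+\mu)$, if nonzero, has a clock.

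*Proof.* Consider the reward
$$R(u)=1-u/q-q^2\big((u-1)^+\big)^2 .$$
It is decreasing and concave, and $R'$ is $2q^2$-Lipschitz. Let $g$ maximize $\sum_Pg_PR(\ell(P))$ over path flows with edge flow at most $x$. The given path flow earns at least $1-1/q$. Since $R\le1$, we get $|g|\ge1-1/q$.

Duality gives prices $p\ge0$ with $p(P)\ge R(\ell(P))$ for all simple $s$–$t$ paths, with equality on the paths used by $g$. The inequality extends to walks, since $p\ge0$ and $R$ is decreasing. Used paths have $R(\ell(P))\ge0$, and hence length at most $1+1/q$.

Fix $a$ such that some used path has length in $[a,a+\mu)$. Then $a\le1+1/q$ and $R(a)\ge0$. Let $T-\lambda u$ be the tangent of $R$ at $a$, so that $1/q\le\lambda\le3q$. The tangent lies above $R$ at $0$ and at $1$, which gives $T\ge1$ and $T\ge\lambda$. Also $T/\lambda=a+R(a)/\lambda\le a+qR(a)\le q$. Define
$$w=\frac qT(p+\lambda\ell),\qquad \kappa=\frac{q\lambda}T\in[1,q].$$
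Then (C1) is immediate, and (C2) follows from $R(u)+\lambda u\le T$. For a walk $Q$ of length $a-z$,
$$q-w(Q)\le\frac qT\big(R(a)+\lambda z-R(a-z)\big).$$
The bracket is at most $q^2z^2$, which proves (C3). If $z\ge0$, then $R'\le-1/q$ shows that the bracket is also at most $(\lambda-1/q)z\le\left(1-\frac1{3q^2}\right)\lambda z$. This proves (C4). ∎

### 4.3 Rerouting along a Clock

**Lemma 3.** Suppose that the used paths of $g$ have lengths in $[a,a+\mu)$ and that $g$ has a clock. Then there are $q^{O(q^7)}$ flows such that:

- their sum is at most the edge flow of $g$;
- their total value is at least $(1-O(1/q))|g|$;
- every walk positive for one of them has length within $O(1/q)$ of $a$.

*Proof.* Put $h=q^{-6}$ and $m=q^7$, so that
$$mh=q,\qquad q^3h^2=\mu,\qquad m\mu=q^{-2}.$$
In this proof, "weight" refers to $w$. Subdivide the edges, dividing length and weight evenly, until $w_e\le\mu$ everywhere. This affects neither the hypotheses nor the conclusion.

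**Segments.** By (C2) and (C3), a used path has weight between $q-\mu$ and $q$. For $0<j<m$, its $j$-th *checkpoint* is the first vertex at which its accumulated weight reaches $jh$. Checkpoints $0$ and $m$ are $s$ and $t$. The checkpoints cut the path into $m$ *segments*, each of weight within $2\mu$ of $h$.

Let $A_j$ be the length of the path up to checkpoint $j$, rounded down to a multiple of $\mu$. There are $q^{O(m)}$ possible sequences $(A_0,\dots,A_m)$, and we treat each separately. We may thus assume that all used paths share one sequence, and that $|g|=1$.

The first claim says that a light walk cannot move much ahead of the clock.

**Claim 1.** Let $u$ and $v$ lie on used paths $P$ and $P'$. Let $S$ be a $u$–$v$ walk, possibly empty, with $w(S)\le h$. Then
$$\Delta:=w(P'[s,v])-w(P[s,u])-w(S)\le O(\mu).$$

*Proof.* Assume $\Delta>0$. Let $Q$ be the concatenation of $P[s,u]$, $S$ and $P'[v,t]$, and put $z=a-\ell(Q)$. Since $w(Q)=w(P')-\Delta$, (C2) gives $\Delta\le q-w(Q)$.

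Suppose that $u$ lies on segment $i$ of $P$ and $v$ on segment $j$ of $P'$. By (C1), $S$ and all segments have length at most $2h/\kappa$. Also $\mu\le h/\kappa$. Hence
$$\Delta=(j-i)h+O(h),\qquad \kappa z=\kappa(A_j-A_i)+O(h).$$
The sequence $A$ is nondecreasing. Applying (C1) between checkpoints $i$ and $j$ of $P$ gives $\kappa|A_j-A_i|\le|j-i|h+O(h)$. As $\Delta>0$ forces $j\ge i-O(1)$, we obtain
$$-O(h)\le\kappa z\le\Delta+O(h).$$

If $z<0$, then (C3) gives $\Delta=O(q^3h^2)=O(\mu)$.

If $z\ge0$, then (C4) gives $\Delta\le\left(1-\frac1{3q^2}\right)(\Delta+O(h))$, so $\Delta=O(q^2h)=O(q^{-4})$. Now (C3) gives $\Delta\le2q^3\Delta^2+O(q^3h^2)\le\Delta/2+O(\mu)$. ∎

Fix $\xi=O(\mu)$, with $\xi\ge2\mu$, such that Claim 1 reads $\Delta\le\xi$. In particular, any walk from a $(j-1)$-th checkpoint to a $j$-th checkpoint has weight at least $h-2\xi$.

**Stages.** We describe the new routes by following a random user through $m$ stages. The randomness is only a way of describing fractions of the demand. In each stage the user receives a pair of tags, and her *history* is the list of tags received so far.

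At the start of stage $j$ she is at some vertex. She draws a fresh path from $g$, conditioned on having its $(j-1)$-th checkpoint there, and considers its $j$-th segment.

Now condition on her history. Attach a new source to the first vertices of the possible segments and a new sink to their last vertices, using edges of zero length and weight. The distribution of the drawn segment becomes a unit flow. Slice this flow by $w$, and slice each result by $\ell$. Decompose every slice into paths and discard its cycles. No cycle uses a new edge, so the distributions of the first vertex and of the last vertex are unchanged.

Instead of the drawn segment, the user takes a path $S_j$ of these decompositions. She chooses it among those starting at her vertex, in proportion to their flow. She then records the weight tag $\omega_j$ and the length tag $b_j$ of its slice.

By induction, her position after stage $j$, averaged over histories, is distributed as the $j$-th checkpoint under $g$. Hence the edge flow of stage $j$ is at most that of the $j$-th segments of $g$. The walks $S_1\cdots S_m$ therefore form a unit flow that is at most the edge flow of $g$.

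**Concentration.** Define
$$M_j=\min(b_j,h),\quad X_j=(\omega_j+\mu-h)^+,\quad M=\sum_jM_j,\quad X=\sum_jX_j .$$
Let $\mathbb E_j$ denote expectation given the history before stage $j$. We always have $w(S_j)\ge h-2\xi$, whereas the drawn segments have weight at most $h+2\mu$. Consequently $\mathbb E_j(w(S_j)-h)^+=O(\mu)$, and the discarded cycles have total weight $O(\mu)$. Their total length is then also $O(\mu)$, so
$$\mathbb E_j\,\ell(S_j)=A_j-A_{j-1}+O(\mu).$$
Since $\ell\le w$, both $|M_j-\ell(S_j)|$ and $X_j$ are at most $\mu+(w(S_j)-h)^+$. Thus
$$\mathbb E_jM_j=A_j-A_{j-1}+O(\mu),\qquad \mathbb E_jX_j=O(\mu).$$

It follows that $\mathbb EX=O(q^{-2})$ and $\sum_j\mathbb E_jM_j=a+O(q^{-2})$. The martingale $\sum_j(M_j-\mathbb E_jM_j)$ has variance at most $mh^2=q^{-5}$. Call a complete history *good* if $|M-a|\le1/q$ and $X\le1/q$. By the inequalities of Chebyshev and Markov, the history is good with probability $1-O(1/q)$.

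**Classes.** Fix a good history. It determines $M$, $X$ and one slice for each stage. Let $y$ be the edge flow of the users with this history. Since $X\le1/q$, no $\omega_j$ equals $1$. Every walk $S$ positive for the $j$-th slice therefore satisfies
$$w(S)\le h+X_j,\qquad M_j\le\ell(S)\le M_j+X_j+\mu. \tag{1}$$
For the last inequality, use $\ell(S)\le b_j+\mu$ if $b_j\le h$, and $\ell(S)\le w(S)$ otherwise. Summing over the stages gives
$$\ell\cdot y\le(M+X+m\mu)|y|. \tag{2}$$

Consecutive slices may overlap, so a walk positive for $y$ can pass back and forth between them and become long. We show that it cannot be short. Together with (2), this will let us remove the long walks at little cost.

**Claim 2.** Every walk $Q$ positive for $y$ has $\ell(Q)\ge M-X-5m\xi$.

*Proof.* For each vertex $v$ on a used path of $g$, fix one such path and let $\tau(v)$ be its weight up to $v$. By Claim 1 with $S$ empty, any other choice changes $\tau(v)$ by at most $\xi$. Hence $\tau$ rises by at most $3\xi$ along an edge of $y$. Also, vertices of $j$-th segments have $\tau\in[(j-1)h-2\xi,\;jh+2\xi]$. Thus a vertex with
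$$(j-1)h+2\xi<\tau<jh-2\xi \tag{3}$$
lies only on $j$-th segments. Every edge of $y$ at such a vertex belongs to the $j$-th slice and to none of the other $m-1$ slices.

We have $\tau(s)=0$ and $\tau(t)\ge mh-\mu$. Let $v$ be the first vertex of $Q$ with $\tau(v)\ge jh-2\xi$. Let $u$ be the last vertex before it with $\tau(u)\le(j-1)h+2\xi$, and let $S$ be the part of $Q$ between them. Since $h>7\xi$, the walk $S$ has interior vertices, and they all satisfy (3). So $S$ lies in the $j$-th slice, and the walks obtained for different $j$ are edge-disjoint. By Claim 1, $w(S)\ge h-5\xi$.

Every edge of the slice lies on one of its paths. We can therefore extend $S$ at both ends to a walk positive for the slice. By (1), the added parts have total weight at most $X_j+5\xi$, and hence total length at most $X_j+5\xi$. Using (1) again, $\ell(S)\ge M_j-X_j-5\xi$. Summing over $j$ proves the claim. ∎

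Apply Lemma 1 to $y$ and $\ell$, with
$$\alpha=M-X-5m\xi,\qquad \beta=M+X+m\mu,\qquad \Theta=\alpha+1/q,$$
and keep $y'$. Its positive walks have lengths in $[\alpha,\Theta]$, and so within $O(1/q)$ of $a$. The fraction of $|y|$ that is lost is at most $2qX+O(1/q)$. Since $\mathbb EX=O(q^{-2})$, the total loss over all good histories is $O(1/q)$. Finally, there are at most $(1/\mu+1)^{2m}=q^{O(q^7)}$ histories. ∎

*Proof, first part of Theorem 1.* If all used paths have length zero, so do all positive paths, and one class suffices. Otherwise, scale the demand and the length of the longest used path to $1$.

Take $g$ from Lemma 2, and apply Lemma 3 for each multiple $a$ of $\mu$ up to $1+1/q$. We obtain $q^{O(q^7)}$ classes of total value $1-O(1/q)$, whose sum is at most $x^k$. Their positive paths have length at most $1+O(1/q)\le(1+O(1/q))\theta L_k$. Let the rest of $x^k$ be the residue, and take $q$ to be a large constant times $1/\epsilon$. ∎

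*Proof, second part of Theorem 1.* Scale as before, and let $q\ge\Lambda$. Let $D(v)$ be the length of a longest $s$–$v$ path in the acyclic support of $x^k$. Then $1\le D(t)\le\Lambda$. Give edge $(u,v)$ the weight $q(D(v)-D(u))/D(t)$. This is at least its length, and every $s$–$t$ walk has weight exactly $q$.

With $\kappa=1$, these weights are a clock for the restriction of the given path flow to any interval $[a,a+\mu)$. Apply Lemma 3 as before. If $a_0$ is the length of the shortest used path, then $a_0\ge\max(1/\theta,1/\Lambda)$. All positive paths of the classes have lengths between $a_0-O(1/q)$ and $1+O(1/q)$. Taking $q$ to be a large constant times $\Lambda/\epsilon$ makes their ratio at most $(1+\epsilon)\theta$. ∎

*Remark.* By (F3), the second part applies to acyclic social optima under $\gamma$-bounded latencies, with $\Lambda=\gamma$.

## 5 Lower Bounds

In this section we first show that the relaxations in Theorem 1 are needed. We then bound the number of classes from below.

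### 5.1 Necessity of the Relaxations

**Proposition 1.** Fix $C$ and $\theta'\ge\theta>1$. Each of the following exists in a single commodity instance with constant latencies.

1. A $\theta$-UNE whose edge flow has no $(C,0)$-split that is a $\theta'$-PNE.
2. A $\theta$-UNE whose edge flow (which has cycles) has no $(C,1/4)$-split that is a $\theta$-PNE.
3. A $1$-EF flow whose edge flow has no $(C,1/4)$-split that is $\theta'$-EF.

*Proof.* Let $N$ be large. A *chain* consists of $N$ stages in series, each with a slow edge and a parallel edge of latency zero. We spread its users evenly over the $N$ paths that contain exactly one slow edge.

For the first part, give the slow edges latency $\theta-1$, and put an edge of latency $1$ before the chain. The flow is a $\theta$-UNE. A class has a positive path through all of its slow edges, so it contains at most $(\theta'-1)/(\theta-1)$ of them. For large $N$, the $C$ classes cannot cover all slow edges.

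For the second part, take vertices $v_{ij}$ for $1\le j<i\le N$. The network is the union of $N$ *tracks*, each carrying flow $1/N$. Track $i$ is the path
$$s,\ a_i,\ v_{i,i-1},\dots,v_{i,1},\ b_i,\ c_i,\ v_{N,i},\dots,v_{i+1,i},\ d_i,\ t .$$
Edge $(s,a_i)$ has latency $K+i$, edge $(d_i,t)$ has latency $N+1-i$, and all other edges have latency zero. We call $(b_i,c_i)$ a *bridge*.

A shortest path is $s,a_1,b_1,c_1,v_{N,1},b_N,c_N,d_N,t$, with latency $K+2$. Choose $K\ge0$ so that $K+N+1=\theta(K+2)$. The tracks then form a $\theta$-UNE. A path through $a_i$ and $d_j$ is within a factor $\theta$ of the shortest exactly when $j\ge i$.

Between bridges, neither index of $v_{ij}$ can increase. From $a_i$, without a bridge, we can reach $d_j$ only for $j<i$ and $b_l$ only for $l\le i$. From $c_l$, without a bridge, we can reach $d_j$ only for $j\le l$. The equalities $l=i$ and $j=l$ require staying on the track. So every path with $j\ge i$ either is a track or uses at least two bridges.

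Decompose the classes into paths and cycles. The paths carry at least $3/4$, while the bridges carry $1$ in total. Hence tracks carry at least $1/2$, and at least $N/2$ tracks are positive for some class. Tracks $i>j$ cannot be positive for the same class, since changing from track $i$ to track $j$ at $v_{ij}$ gives a path that is too long. This forces $C\ge N/2$, which fails for large $N$.

For the third part, send $1/2$ through a chain whose slow edges have latency $1$. Send the other $1/2$ through a parallel edge of latency $1$. This flow is $1$-EF. Some class uses the parallel edge, so in a $\theta'$-EF split each class contains at most $\theta'$ slow edges. The classes send at least $1/4$ through the chain, and at most $C\theta'/(2N)$ of this meets a slow edge. For $N>2C\theta'$, some class has a positive path of latency zero, a contradiction. ∎

### 5.2 Polynomially Many Classes Do Not Suffice

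**Theorem 2.** For every sufficiently small $\epsilon$, there is a single commodity series-parallel instance with affine latencies and a social optimum $x$ such that:

1. $x$ has a decomposition that is both $1$-EF and a $3/2$-UNE;
2. every $(C,\epsilon)$-split of $x$ that is a $\frac32(1+\epsilon)$-PNE has
$$C\ge\exp\!\left(\Omega\!\left(\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)}\right)\right).$$

*Proof.* Put $r=\lfloor\frac13\log_2(1/\epsilon)\rfloor$, $d=\lfloor r/\log_2(r+1)\rfloor$ and $n=rd$. Divide the levels $1,\dots,n$ into $d$ consecutive blocks of size $r$. For $j$ in block $i$, let $z_j=(r+1)^{i-1}$. Then
$$Z:=\sum_jz_j=(r+1)^d-1<2^r .$$

Take a complete binary tree of depth $n$ with root $s$, and identify its leaves with $t$. Replace each node at depth $j-1$ by two vertices joined by a *long* and a *short* parallel edge. Of the two edges to its children, also declare one long and one short. These four edges have level $j$. At level $j$, long edges have latency $2z_j$ and short edges have latency function $2^jz_ju$.

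Let $x$ put $2^{-j}$ on every edge of level $j$, so that short edges have latency $z_j$. All edges of level $j$ have marginal cost $2z_j$. Hence $x$ is a social optimum for unit demand.

Describe a path by signs $X_j$ for the parallel edges and $Y_j$ for the branches, with $+1$ meaning long. Put $D_j=(X_j+Y_j)/2$. The latency of the path is $3Z+W$, where $W=\sum_jz_jD_j$. The shortest latency is $2Z$. Call a path *matched* if $X=-Y$. Sending $2^{-n}$ along each matched path induces $x$, which proves the first part.

Now consider a split as in the second part. Choose one of its $C+1$ parts with probability equal to its value. Walk from $s$, choosing each edge in proportion to the flow of that part. Each edge $e$ is then traversed with probability $x_e$. So both $X_j$ and $Y_j$ have mean zero given $Y_1,\dots,Y_{j-1}$.

*The random path is usually matched.* The integer $W$ has mean zero and is at most $Z$. Since $3\epsilon Z<1$, it can be positive only in the residue. Hence
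$$\eta:=\Pr[W\ne0]\le\epsilon+\epsilon Z\le2^r\epsilon .$$
If $W=0$, then the sum of the $D_j$ over each block is zero. Otherwise the first nonzero block sum would be divisible by $r+1$, while having absolute value at most $r$.

Fix a block, and let $S$ be its sum. Put $\delta_j=\Pr[D_j\ne0]=\mathbb E[Y_jD_j]$. For $i>j$ we have $\mathbb E[Y_jD_i]=0$. Therefore, with sums taken inside the block,
$$\delta_j=\mathbb E[Y_jS]-\sum_{i<j}\mathbb E[Y_jD_i]\le r\eta+\sum_{i<j}\delta_i .$$
The $\delta_j$ of one block thus sum to at most $2^rr\eta$. The path fails to be matched with probability at most $n2^r\eta\le r^22^{-r}$. This is at most $1/2$ for $r\ge7$.

*Each part contributes little to the matched paths.* Fix a part. At the node reached by $Y_1,\dots,Y_{j-1}$, let $\alpha_j(Y)$ be the fraction of its flow on the parallel edge with sign $-Y_j$. If the part has no flow there, take $\alpha_j(Y)=1/2$. Summing over $Y_n,\dots,Y_1$ in turn gives $\sum_Y\prod_j\alpha_j(Y)=1$.

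The probability of choosing this part and the matched path with branches $Y$ equals $\prod_j\alpha_j(Y)$ times the part's flow on the last edge of that path. This flow is at most $2^{-n}$. So each part contributes at most $2^{-n}$, and $C+1\ge2^{n-1}$. ∎

## 6 Quality of Flows without a Residue

In this section every user receives the guarantee, and we allow the edge flow to change. We bound the resulting social cost, first with one class and then with many.

### 6.1 A Single Class

**Theorem 3.** Consider a multi-commodity instance with affine latencies. Let $1<\theta\le4/3$ and $r=\sqrt{1-1/\theta}$. There is a $\theta$-PNE $z$ such that the edge flow $x$ of every $\theta$-UNE satisfies
$$SC(z)\le\frac{1+r}\theta\,SC(x)\le\frac{32}{27}\,SC(x).$$
The factor $(1+r)/\theta$ cannot be replaced by one below $(1+r)/\theta^2$. For $\theta\ge4/3$, the factor $9/8$ holds.

*Proof.* Write $\ell_e(u)=a_eu+b_e$. As in Christodoulou et al. [7], let $z$ be the Nash equilibrium for the latencies $\theta a_eu+b_e$. These lie between $\ell_e$ and $\theta\ell_e$, so $z$ is a $\theta$-PNE by (F1).

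Put $\lambda=\theta(1-2r)\ge0$ and $\sigma=2\theta r/(1+r)$. From $\theta(1-r^2)=1$ we get $\theta-(\lambda+\theta)^2/4=\sigma$ and $1-\lambda=\theta r(2-r)\ge\sigma$. So on each edge, omitting subscripts,
$$(x-\lambda z)(ax+b)+(\theta az+b)(z-x)=a\big(x^2-(\lambda+\theta)xz+\theta z^2\big)+(1-\lambda)bz\ge\sigma z(az+b).$$
Sum over the edges. By (F2), the first terms on the left sum to at most $(1-\lambda/\theta)SC(x)=2r\,SC(x)$. By the equilibrium condition for $z$, the second terms sum to at most zero.

The resulting factor is $2r/\sigma=(1+r)(1-r^2)$. Its maximum is $32/27$, at $r=1/3$. At $\theta=4/3$ we have $\lambda=0$, so the factor $9/8$ holds against every feasible $x$, as in [7]. This covers larger $\theta$.

For the lower bound we use a series of two-link networks, as in [1, 8]. Take $n$ stages with latency functions $u$ and $\theta$, and unit demand. Under any flow, each stage has an edge with positive flow and latency at least $1$. Hence in a $\theta$-PNE every path has latency at least $n/\theta$, and so the cost is at least $n/\theta$.

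Now let $\rho=\lceil n/(1+r)\rceil/n$. Route each user over the variable edge in $\rho n$ cyclically consecutive stages, with a uniform starting stage. Used paths have latency $n(\rho^2+\theta(1-\rho))\le\theta\rho n$, and the shortest path has latency $\rho n$. This is a $\theta$-UNE of cost at most $\theta\rho n$. Letting $n\to\infty$ completes the proof. ∎

*Remark.* The flow $z$ solves a convex quadratic program. For affine latencies we thus obtain a $32/27$-approximation for the cheapest $\theta$-UNE and the cheapest $\theta$-PNE, which are problems (P2) and (P3) of [1]. Our factor is largest at $\theta=9/8$, where the factors that follow from [7] and from [8] both exceed $1.23$.

### 6.2 Boundedly Many Classes

**Theorem 4.** For all $\gamma,\Lambda\ge1$ and $\epsilon>0$ there is a number $C$ with the following property. Consider a single commodity instance with $\gamma$-bounded latencies, and a $\theta$-UNE whose edge flow $x$ is an acyclic $\Lambda$-PNE. Then some feasible $\hat x$ with $SC(\hat x)\le(1+\epsilon)SC(x)$ has a $(C,0)$-split that is a $(1+\epsilon)\theta$-PNE.

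By (F3), this applies with $\Lambda=\gamma$ whenever an acyclic social optimum has a $\theta$-UNE decomposition. The difficulty is that removing the residue may open shortcuts, while rerouting it may overload the edges of other classes. We handle both effects by one convex program, based on the potential of Beckmann et al. [10].

*Proof.* If the shortest latency under $x$ is zero, then $x$ is already a $1$-PNE. Otherwise, scale this latency and the demand to $1$. We may assume $\theta\le\Lambda$. In this proof $O(\cdot)$ may depend on $\gamma$ and $\Lambda$, and $\zeta>0$ is small.

Apply Theorem 1 with accuracy $\zeta^3$. We get a residue $x^0$ and classes $x^c$, $c\ge1$, whose positive paths have latency at most $\theta_1=(1+\zeta^3)\theta$. Multiply $x$ and all its parts by $1-\zeta^2$, and denote the results by $\bar x$ and $\bar x^c$. Let $\bar\ell$ be the edge latencies under $\bar x$, and let $\bar L$ be the shortest latency. Since $\ell_e(u)/u^{\gamma-1}$ is nonincreasing, $1-O(\zeta^2)\le\bar L\le1$. Put
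$$B=\theta_1-\bar L+\zeta=\theta-1+O(\zeta).$$

Choose flows $y^0,y^1,\dots$, whose sum $\hat x$ has value $1$, to minimize
$$\sum_e\int_0^{\hat x_e}\ell_e(u)\,du-B\sum_{c\ge1}|y^c|\qquad\text{subject to } y^c\le\bar x^c\ \text{ for } c\ge1 .$$
We may take $y^0$ to be acyclic. Note that $|y^0|\ge\zeta^2$. Let $\hat\ell$ be the edge latencies under $\hat x$, and let $\hat L$ be the shortest latency. Moving small amounts of flow within $y^0$, or between $y^0$ and $y^c$, gives three optimality conditions under $\hat\ell$:

- paths positive for $y^0$ have latency $\hat L$;
- paths positive for $y^c$ have latency at most $\hat L+B$;
- paths positive for $\bar x^c-y^c$ have latency at least $\hat L+B$.

Let $v=\sum_{c\ge1}(\bar x^c-y^c)$ and $\nu=\zeta^2+|\bar x^0|$, so that $\zeta^2\le\nu\le2\zeta^2$. Then $|y^0|=|v|+\nu$ and $\hat x-\bar x=y^0-v-\bar x^0$. Since $x$ is an acyclic $\Lambda$-PNE, $\bar\ell\cdot\bar x^0\le\Lambda\zeta^3$. Monotonicity of the latencies now gives
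$$\begin{aligned}0\le(\hat\ell-\bar\ell)\cdot(\hat x-\bar x)&\le(\hat L-\bar L)(|v|+\nu)-(\hat L+B-\theta_1)|v|+\Lambda\zeta^3\\&=(\hat L-\bar L)\nu-\zeta|v|+\Lambda\zeta^3 .\end{aligned}$$
Hence $\hat L\ge\bar L-\Lambda\zeta$ and $|v|\le2\zeta\hat L+\Lambda\zeta^2$. Regard $y^0$ as one more class. The split of $\hat x$ then has no residue, and it is a PNE with factor $1+B/\hat L\le\theta+O(\zeta)$.

It remains to bound the cost. Since $\hat x\le x+y^0$, each edge satisfies $\hat x_e\le3x_e$ or $x_e\le y^0_e/2$. Therefore
$$\hat L\le\hat\ell\cdot x\le3^{\gamma-1}SC(x)+\tfrac12\hat\ell\cdot y^0\le3^{\gamma-1}\Lambda+\tfrac12\hat L .$$
Thus $\hat L=O(1)$ and $|y^0|=O(\zeta)$. By convexity and $\gamma$-boundedness,
$$SC(\hat x)\le SC(\hat x-y^0)+\gamma\,\hat\ell\cdot y^0\le SC(x)+O(\zeta).$$
As $SC(x)\ge1$, a sufficiently small $\zeta$ proves the theorem. ∎

## 7 Conclusion

We asked how finely a commodity must be divided before a guarantee on used paths extends to positive paths. Up to a factor $1+\epsilon$ in fairness and an $\epsilon$ fraction of the demand, the answer is independent of the network. It is more than polynomial in $1/\epsilon$, and at most exponential in a power of $1/\epsilon$. The following questions remain open.

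1. What is the true growth of $C(\epsilon)$? In particular, is it quasi-polynomial in $1/\epsilon$?
2. For a social optimum with $\gamma$-bounded latencies, can the residue in Theorem 1 be removed without changing the edge flow?
3. Does Theorem 4 extend to several commodities?

## References

[1] S. Basu, G. Yang, T. Lianeas, E. Nikolova and Y. Chen. Reconciling selfish routing with social good. arXiv:1707.00208, 2017.

[2] J. R. Correa, A. S. Schulz and N. E. Stier-Moses. Fast, fair, and efficient flows in networks. *Operations Research* 55, 2007.

[3] D. Jalota, K. Solovey, M. Tsao, S. Zoepf and M. Pavone. Balancing fairness and efficiency in traffic routing via interpolated traffic assignment. arXiv:2104.00098, 2021.

[4] P.-Y. Su, A. Alanqary, B. L. Ferguson, M. Wu, A. M. Bayen and S. Sastry. Average unfairness in routing games. arXiv:2601.16187, 2026.

[5] L. Fleischer and M. Skutella. Quickest flows over time. *SIAM Journal on Computing* 36, 2007.

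[6] B. Haeupler, D. E. Hershkowitz and T. Saranurak. Maximum length-constrained flows and disjoint paths: distributed, deterministic and fast. arXiv:2111.01422, 2021.

[7] G. Christodoulou, E. Koutsoupias and P. G. Spirakis. On the performance of approximate equilibria in congestion games. *Algorithmica* 61, 2011.

[8] Y. Cheng and T. Jiang. How much can approximate equilibria change the social cost of selfish routing? arXiv:2611.01234, 2026.

[9] L. R. Ford and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research* 6, 1958.

[10] M. Beckmann, C. B. McGuire and C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.
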